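\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\title{\bfseries Sum-of-squares chordal decomposition\\ by pivot splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the sparse matrix version of Putinar's
Positivstellensatz due to Zheng and Fantuzzi. First, we show that a step of
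Cholesky elimination needs no division if the pivot $a$ is split as $(a-1)+1$.
It follows that an $m\times m$ polynomial matrix with chordal sparsity, positive
definite on a compact set, is a sum of $2m-1$ terms $fvv^\tr$, where the
polynomial $f$ is positive on that set and the polynomial vector $v$ is
supported on a clique. Second, we apply Putinar's scalar theorem to each $f$,
and this finishes the proof. The Positivstellensatz of Scherer and Hol for dense
matrices, on which the original argument rests, is not used and comes out as a
special case. Finally, we give brief proofs of the companion theorems of
Hilbert--Artin, Reznick and Putinar--Vasilescu type.
\end{abstract}

\section{Introduction}

Stability and robustness questions for polynomial dynamical systems often ask
whether a symmetric $m\times m$ polynomial matrix $P(x)$ is positive
semidefinite (PSD) on a set
\begin{equation}\label{e:K}
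\cK=\{x\in\R^n:\ g_1(x)\ge0,\ \ldots,\ g_q(x)\ge 0\},
\end{equation}
where $g_1,\ldots,g_q$ are real polynomials. One can certify this by using
semidefinite programming to find sum-of-squares (SOS) matrices $S_j$ with
\begin{equation}\label{e:dense}
P=S_0+g_1S_1+\cdots+g_qS_q .
\end{equation}
Such a certificate exists when $P$ is positive definite on $\cK$ and the $g_j$
satisfy the Archimedean condition. This was proved for $m=1$ by
Putinar~\cite{Putinar}, and for all $m$ by Scherer and Hol~\cite{SH}. Klep and
Schweighofer~\cite{KS} gave another proof of the matrix case, based on a
classification of pure states.

The main theorem of Zheng and Fantuzzi~\cite[Theorem~2.4]{ZF} adds sparsity to
this result. If the zero pattern of $P$ is described by a chordal graph, then
every $S_j$ in~\eqref{e:dense} may be taken to be a sum of small SOS blocks, one
for each maximal clique. This is a polynomial counterpart of the decomposition
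of constant matrices by Agler \textit{et al.}~\cite{Agler}, and it guarantees
the convergence of relaxations that can be much cheaper than dense ones. The
subject is surveyed in~\cite{ZFP}, and Miller, Wang and Guo~\cite{MWG} develop
it for problems with matrix-valued constraints.

The simplest earlier proof that we know of is the original
one~\cite[Section~6.3]{ZF}. It eliminates one vertex at a time, as
Kakimura~\cite{Kakimura} does for constant matrices. At each step, following an
idea of Grimm, Netzer and Schweighofer~\cite{GNS}, it approximates a rational
matrix by a polynomial one and shares a margin of positivity between two
overlapping blocks. One block is handled by induction. The other is dense, and
is passed to the Scherer--Hol theorem. The passage from scalars to matrices and
the passage from dense to sparse matrices are thus two separate arguments.

This work replaces both arguments with a single identity,
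equation~\eqref{e:split} below. The identity removes one row and column of $P$
by subtracting two polynomial matrices of rank one, where Cholesky's algorithm
would subtract one rational matrix. The rank-one terms have positive
\emph{scalar} weights and are automatically supported on a clique. Consequently,
the only Positivstellensatz that we need for the main theorem is Putinar's. This
is the case $m=1$ of the statement, so every proof must cite or reprove it.
Table~\ref{t:inputs} compares the ingredients for all four decomposition
theorems of~\cite{ZF}.

\begin{table}[t]
\centering\small
\caption{Results invoked in the proofs. Both approaches also use the fact that
a chordal graph has a simplicial vertex. Theorems
\ref{th:artin}--\ref{th:pv} carry the same numbers here as in~\cite{ZF}.}
\label{t:inputs}
\medskip
\begin{tabular}{lll}
\toprule
Sparse matrix theorem & Proof in \cite{ZF} & This work\\
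\midrule
Putinar (Theorem~\ref{th:putinar}) & Scherer--Hol, Weierstrass & scalar Putinar\\
Putinar--Vasilescu (Theorem~\ref{th:pv}) & Theorem~\ref{th:putinar}, symmetry lemma & Theorem~\ref{th:putinar}\\
Reznick (Theorem~\ref{th:reznick}) & Theorem~\ref{th:pv} & Theorem~\ref{th:pv}\\
Hilbert--Artin (Theorem~\ref{th:artin}) & Artin, sparse diagonalization & Artin\\
\bottomrule
\end{tabular}
\end{table}

Several ideas in the proof are inherited. Elimination without fill-in goes back
to Rose~\cite{Rose}, and its combination with polynomial approximation is taken
from~\cite{ZF}. Schm\"udgen~\cite{Schmudgen} and Cimpri\v{c}~\cite{Cimpric} use
Schur complements to reduce matrix Positivstellens\"atze to scalar ones, at the
price of a denominator. Zalar~\cite{Zalar} removes the denominator on compact
semialgebraic subsets of the line by a separate argument of B\'ezout type.
Quarez~\cite{Quarez} represents positive definite polynomial matrices by squares
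with scalar weights, but only piecewise. What we add is the splitting of the
pivot, which keeps denominators from appearing in the first place. We have not
seen it used for this purpose.

Section~\ref{s:results} states the decomposition theorems and illustrates the
construction on an example. The proofs are in Section~\ref{s:proofs}, with the
main theorem occupying Sections~\ref{ss:split} and~\ref{ss:putinar}.
Section~\ref{s:conclusion} concludes.

\section{Decomposition of polynomial matrices with chordal sparsity}
\label{s:results}

All polynomials have real coefficients and variables $x=(x_1,\ldots,x_n)$. A
polynomial matrix is \emph{SOS} if it is a finite sum of terms $vv^\tr$ with
polynomial vectors $v$. We write $\|x\|^2=x_1^2+\cdots+x_n^2$ and $g_0=1$.

\subsection{Sparse matrices and clique vectors}\label{ss:graphs}

Let $\cG$ be an undirected graph with vertices $1,\ldots,m$. A \emph{clique} is
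a set of pairwise adjacent vertices, and a vertex is \emph{simplicial} if its
neighbours form a clique. The graph is \emph{chordal} if it has no induced cycle
of length four or more. This property clearly survives the deletion of a vertex.
We need one further fact about it.

\begin{theorem}[Dirac~\cite{Dirac}]\label{th:dirac}
Every nonempty finite chordal graph has a simplicial vertex.
\end{theorem}

A symmetric $m\times m$ polynomial matrix $P$ is \emph{$\cG$-sparse} if
$P_{ij}\equiv0$ whenever $i$ and $j$ are distinct and not adjacent. Other
entries are allowed to vanish too. A \emph{clique vector} is a vector in
$\R[x]^m$ whose entries are identically zero outside some clique. Let
$\Sigma_\cG$ be the set of finite sums of matrices $vv^\tr$ with $v$ a clique
vector. It is closed under addition, and also under multiplication by SOS
polynomials because $p^2vv^\tr=(pv)(pv)^\tr$.

Let $\cC_1,\ldots,\cC_t$ be the maximal cliques of $\cG$, and let $E_{\cC_k}$
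consist of the rows of the $m\times m$ identity matrix indexed by $\cC_k$. Every
clique vector satisfies $v=E_{\cC_k}^\tr(E_{\cC_k}v)$ for some $k$. Grouping
terms by $k$, we see that every matrix in $\Sigma_\cG$ has the form
\begin{equation}\label{e:blocks}
\sum_{k=1}^tE_{\cC_k}^\tr S_kE_{\cC_k},
\qquad S_k\text{ an SOS matrix of size }|\cC_k|\times|\cC_k|.
\end{equation}

\emph{From now on, $\cG$ is chordal and $P$ is a $\cG$-sparse polynomial
matrix.} The graph may be complete or disconnected.

\subsection{Decomposition on \texorpdfstring{$\R^n$}{Rn}}

The two global results extend the theorems of Artin~\cite{Artin} and
Reznick~\cite{Reznick}.

\begin{theorem}[Zheng and Fantuzzi~\cite{ZF}]\label{th:artin}
If $P$ is PSD on $\R^n$, then $\sigma P$ has the form~\eqref{e:blocks} for some
nonzero SOS polynomial $\sigma$.
\end{theorem}

\begin{theorem}[Zheng and Fantuzzi~\cite{ZF}]\label{th:reznick}
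If $P$ is homogeneous and positive definite on $\R^n\setminus\{0\}$, then for
some integer $\nu\ge0$ the matrix $\|x\|^{2\nu}P$ has the form~\eqref{e:blocks}
with homogeneous $S_k$.
\end{theorem}

\noindent
They are proved in Sections~\ref{ss:artin} and~\ref{ss:pv}, respectively.

\subsection{Decomposition on semialgebraic sets}

The set $\cK$ in~\eqref{e:K} satisfies the \emph{Archimedean condition} if
$r^2-\|x\|^2=\sum_{j=0}^qg_j\sigma_j$ for some $r\in\R$ and some SOS polynomials
$\sigma_j$. In that case $\cK$ is compact. The main theorem reads as follows.

\begin{theorem}[Zheng and Fantuzzi~\cite{ZF}]\label{th:putinar}
Suppose that $\cK$ satisfies the Archimedean condition and that $P$ is positive
definite on $\cK$. Then there are SOS matrices $S_{j,k}$ of size
$|\cC_k|\times|\cC_k|$ with
\begin{equation}\label{e:main}
P=\sum_{k=1}^tE_{\cC_k}^\tr\bigg(S_{0,k}+\sum_{j=1}^qg_jS_{j,k}\bigg)E_{\cC_k}.
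\end{equation}
\end{theorem}

We deduce this from an elementary statement that holds on every compact set and
makes no reference to the polynomials $g_j$.

\begin{proposition}\label{p:split}
If $P$ is positive definite on a compact set $\cK\subset\R^n$, then there are
clique vectors $v_i$ and polynomials $f_i$, strictly positive on $\cK$, such
that
\begin{equation}\label{e:rank-one}
P(x)=\sum_{i=1}^{2m-1}f_i(x)\,v_i(x)v_i(x)^\tr\qquad\text{for all }x\in\R^n.
\end{equation}
\end{proposition}

\begin{example}
Let $\cG$ be the path with cliques $\{1,2\}$ and $\{2,3\}$, and let
\[
P(x)=\begin{bmatrix}2+x^2&x+x^2&0\\x+x^2&1+2x^2&x-x^2\\0&x-x^2&2+x^2\end{bmatrix}.
\]
By \cite[Example~2.2]{ZF}, this matrix is positive definite on $\R$ but is not a
sum of globally PSD polynomial blocks on the two cliques. So compactness cannot
be dropped from Proposition~\ref{p:split}. On $\cK=\{x:1-x^2\ge0\}$, we apply
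the step of Section~\ref{ss:split} to vertex $1$ and then to vertex $3$, both
times with $u=\frac13$ and $w=\frac13(2-x^2)$. The result is
\[
P=(1+x^2)\,v_1v_1^\tr+v_2v_2^\tr+(1+x^2)\,v_3v_3^\tr+v_4v_4^\tr+f\,v_5v_5^\tr,
\]
where
\[
\begin{bmatrix}v_1&\cdots&v_5\end{bmatrix}=
\begin{bmatrix}
1&1&0&0&0\\
u(x+x^2)&w(x+x^2)&u(x-x^2)&w(x-x^2)&1\\
0&0&1&1&0
\end{bmatrix}
\]
and $f=(1+h)+(1-x^2)h$ with $h=\frac29x^2(2+x^4)$. Since $h$ is SOS, this is a
certificate of the form~\eqref{e:main}.\hfill$\blacksquare$
\end{example}

Without the Archimedean condition, one has the following extension of a theorem
of Putinar and Vasilescu~\cite{PV}, which is proved in Section~\ref{ss:pv}.

\begin{theorem}[Zheng and Fantuzzi~\cite{ZF}]\label{th:pv}
Let each of $P,g_1,\ldots,g_q$ be homogeneous of even degree, and let $\cK$ be
as in~\eqref{e:K} with $\cK\setminus\{0\}\neq\emptyset$. If $P$ is positive
definite on $\cK\setminus\{0\}$, then for some integer $\nu\ge0$ the matrix
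$\|x\|^{2\nu}P$ has a decomposition as in~\eqref{e:main} with homogeneous SOS
matrices $S_{j,k}$.
\end{theorem}

The inhomogeneous versions \cite[Corollaries~2.1 and~2.2]{ZF} follow by the same
substitution as in that paper. The first of them is the case $q=0$ below.

\begin{corollary}
Let $P$ have degree $2d$ and be positive definite on the set $\cK$
in~\eqref{e:K}, and let its homogeneous part of degree $2d$ be positive definite
on $\R^n\setminus\{0\}$. Then $(1+\|x\|^2)^\nu P$ has a decomposition as
in~\eqref{e:main} for some integer $\nu\ge0$.
\end{corollary}

\begin{proof}
Put $Q(x,y)=y^{2d}P(x/y)$ and $h_j(x,y)=y^{2d_j}g_j(x/y)$, with integers $d_j$
such that $2d_j>\deg g_j$. A nonzero point $(x,y)$ satisfies all inequalities
$h_j\ge0$ exactly when either $y=0$, or $y\ne0$ and $x/y\in\cK$. In both cases
$Q(x,y)$ is positive definite by hypothesis. Apply Theorem~\ref{th:pv} to
$Q,h_1,\ldots,h_q$ and set $y=1$.
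\end{proof}

\section{Proofs}\label{s:proofs}

For $m\ge2$, Theorem~\ref{th:dirac} lets us relabel the vertices so that vertex
$1$ is simplicial. Let $\cG'$ be the chordal graph obtained by deleting it, and
write
\begin{equation}\label{e:partition}
P=\begin{bmatrix}a&b^\tr\\b&W\end{bmatrix}
\end{equation}
with $a$ scalar. The vector $b$ vanishes outside the neighbours of vertex $1$,
and these form a clique together with vertex $1$. Hence, for all polynomials $p$
and $h$,
\begin{equation}\label{e:nofill}
\col{p}{hb}\text{ is a clique vector}
\qquad\text{and}\qquad
pW-h\,bb^\tr\text{ is $\cG'$-sparse}.
\end{equation}
A clique vector for $\cG'$ becomes one for $\cG$ when a zero first entry is
added.

\subsection{Proof of Proposition~\ref{p:split}}\label{ss:split}

We use induction on $m$. For $m=1$, take $f_1=P$ and $v_1=1$. For $m\ge2$,
partition $P$ as in~\eqref{e:partition}. The pivot $a$ is positive on the
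compact set $\cK$. After multiplying $P$ by a positive constant, we may
therefore assume that $1<a\le c$ on $\cK$ for some constant $c>1$.

Given a scalar function $u$, put $w=1-(a-1)u$. Since $(a-1)+1=a$ and
$(a-1)u+w=1$, we have
\begin{equation}\label{e:split}
\boxed{\;
P=(a-1)\col{1}{ub}\col{1}{ub}^\tr+\col{1}{wb}\col{1}{wb}^\tr
+\begin{bmatrix}0&0\\0&R_u\end{bmatrix}\;}
\end{equation}
where
\[
R_u=W-\big[(a-1)u^2+w^2\big]\,bb^\tr .
\]
For $u=1/a$ we get $w=1/a$, so $R_{1/a}=W-bb^\tr/a$ is the Schur complement of
$a$ in $P$. It is positive definite and continuous on $\cK$, so its smallest
eigenvalue has a positive lower bound there. The polynomials
\[
u_N=\frac1c\sum_{\ell=0}^{N-1}\Big(1-\frac ac\Big)^{\ell}
\]
converge to $1/a$ uniformly on $\cK$, because $0\le1-a/c\le1-1/c<1$ on that set.
As $a$ and $b$ are bounded on $\cK$, the matrices $R_{u_N}$ converge uniformly
to $R_{1/a}$. We can thus fix $u=u_N$ with $R_u$ positive definite on $\cK$.

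With this choice,~\eqref{e:split} is an identity of polynomial matrices. The
weights $a-1$ and $1$ are positive on $\cK$. By~\eqref{e:nofill}, the two
vectors are clique vectors and $R_u$ is $\cG'$-sparse. The induction hypothesis,
applied to $R_u$, supplies the remaining $2m-3$ terms of~\eqref{e:rank-one}.\qed

\begin{remark}
The reason for using two terms is that a single term of the same shape, with
weight $a$, reproduces the first row of $P$ only if $ua\,b=b$. This generally
has no polynomial solution $u$. After the split, it suffices to have
$(a-1)u+w=1$, and this can be solved for $w$ whatever $u$ is. The approximation
error therefore falls entirely on the block $R_u$, where strict positivity
absorbs it.
\end{remark}

\subsection{Proof of Theorem~\ref{th:putinar}}\label{ss:putinar}

We use the scalar Positivstellensatz in its usual form.

\begin{theorem}[Putinar~\cite{Putinar}]\label{th:scalar}
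If the set $\cK$ in~\eqref{e:K} satisfies the Archimedean condition, then every
polynomial that is strictly positive on $\cK$ equals $\sum_{j=0}^qg_j\sigma_j$
for some SOS polynomials $\sigma_j$.
\end{theorem}

Decompose $P$ as in~\eqref{e:rank-one}, and write
$f_i=\sum_{j=0}^qg_j\sigma_{ij}$ with SOS polynomials $\sigma_{ij}$. Then
\begin{equation}\label{e:module}
P=\sum_{j=0}^qg_jA_j,\qquad A_j=\sum_{i}\sigma_{ij}\,v_iv_i^\tr\in\Sigma_\cG .
\end{equation}
Writing each $A_j$ in the form~\eqref{e:blocks} gives~\eqref{e:main}.\qed

\begin{remark}
When $\cG$ is complete,~\eqref{e:module} is the dense
certificate~\eqref{e:dense}. The argument above therefore also proves the
theorem of Scherer and Hol~\cite[Theorem~2]{SH} in the form used in~\cite{ZF}.
\end{remark}

\subsection{Proof of Theorems~\ref{th:pv} and~\ref{th:reznick}}\label{ss:pv}

As in~\cite{DHL,ZF}, we restrict to a sphere. Adding the constraints
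$\pm(1-\|x\|^2)\ge0$ to~\eqref{e:K} defines a subset of $\cK\setminus\{0\}$ that
satisfies the Archimedean condition. Apply~\eqref{e:module} to this subset. The
two new weights vanish on the whole unit sphere, so
\begin{equation}\label{e:sphere}
P=\sum_ig_{j_i}\,v_iv_i^\tr\qquad\text{whenever }\|x\|=1,
\end{equation}
for finitely many clique vectors $v_i$ and indices $j_i\in\{0,\ldots,q\}$.

Both $P$ and the $g_j$ are even functions of $x$. Averaging~\eqref{e:sphere}
over $x$ and $-x$ therefore replaces each $vv^\tr$ with
$v_+v_+^\tr+v_-v_-^\tr$, where $v_\pm(x)=\frac12[v(x)\pm v(-x)]$ are again
clique vectors. So we may assume that, for each $i$, the degrees of all
monomials in $v_i$ have the same parity. Multiplying these monomials by suitable
powers of $\|x\|^2$ makes $v_i$ a homogeneous clique vector and does not
affect~\eqref{e:sphere}.

Discard any zero terms. Every term in~\eqref{e:sphere} is now homogeneous of
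even degree, so there are integers $\nu,\nu_i\ge0$ for which all terms in
\[
\|x\|^{2\nu}P=\sum_ig_{j_i}\,\|x\|^{2\nu_i}v_iv_i^\tr
\]
are homogeneous of the same degree. This equality holds on the unit sphere, and
hence on $\R^n$. Grouping the terms by weight $g_j$ and by clique gives SOS
matrices $S_{j,k}$ that are zero or homogeneous of degree
$2\nu+\deg P-\deg g_j$. This proves Theorem~\ref{th:pv}.

Theorem~\ref{th:reznick} is the case $q=0$, since a homogeneous matrix that is
positive definite at both $x$ and $-x$ has even degree.\qed

\subsection{Proof of Theorem~\ref{th:artin}}\label{ss:artin}

Here a denominator is allowed, so the pivot need not be split. The argument is a
compressed form of the one in \cite[Section~6.2]{ZF}, in which the triangular
factorization is never assembled.

\begin{theorem}[Artin~\cite{Artin}]\label{th:scalar-artin}
If a polynomial $a$ is nonnegative on $\R^n$, then $sa$ is SOS for some nonzero
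SOS polynomial $s$.
\end{theorem}

We show by induction on $m$ that $\sigma P\in\Sigma_\cG$ for some nonzero SOS
polynomial $\sigma$. The case $m=1$ is Theorem~\ref{th:scalar-artin}. For
$m\ge2$, partition $P$ as in~\eqref{e:partition}. Since $P$ is PSD, we have
$a\ge0$, and $b$ vanishes wherever $a$ does. If $a\equiv0$, it is therefore
enough to apply the induction hypothesis to $W$. Otherwise, write
\begin{equation}\label{e:fraction-free}
aP=\col{a}{b}\col{a}{b}^\tr+\begin{bmatrix}0&0\\0&R\end{bmatrix},
\qquad R=aW-bb^\tr .
\end{equation}
By~\eqref{e:nofill}, the vector is a clique vector and $R$ is $\cG'$-sparse.
Moreover $R$ is PSD on $\R^n$: it is a positive multiple of the Schur complement
where $a>0$, and it is zero where $a=0$. By induction, $\tau R\in\Sigma_{\cG'}$
for some nonzero SOS polynomial $\tau$. Take $s$ from
Theorem~\ref{th:scalar-artin} and multiply~\eqref{e:fraction-free} by $\tau s$.
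The right-hand side then lies in $\Sigma_\cG$, and the left-hand side is
$\sigma P$ for the nonzero SOS polynomial $\sigma=\tau\cdot(sa)$.\qed

\section{Conclusion}\label{s:conclusion}

We have derived the sparse matrix Positivstellensatz of Zheng and Fantuzzi from
its scalar case by means of the identity~\eqref{e:split}, and have recovered
their three other decomposition theorems with no additional hypotheses. The
convergence results for sparse SOS hierarchies in~\cite{ZF}, which are deduced
from these theorems, thus need no Positivstellensatz for dense matrices.

Proposition~\ref{p:split} is independent of how $\cK$ is described, so any other
certificate for strictly positive scalar polynomials on a compact set can be
substituted into~\eqref{e:rank-one} in the same way. The construction is
explicit, but degrees may multiply from one elimination step to the next, and we
make no claim that it gives good degree bounds. It would be useful to know how
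much can be gained from better approximations of $1/a$ and a careful choice of
the elimination order.

\end{document}
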